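\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\fc}{\mathtt{FC}}
\newcommand{\nc}{\mathtt{NC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ACC}{\mathrm{ACC}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Simplifying the Collapse Theorem for Ideal Noise Correction:\\ A One-Event Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward correction is a standard remedy for label noise, yet a model that memorizes its training labels can lose the benefit even when the transition matrix is known. Feng et al.\ explain this with a collapse theorem that gives the accuracy and calibration error of the memorizing model, with and without correction. Their proof solves a linear program, expands each of the two accuracies over all classes, and bounds two residual sums. We give a shorter proof that needs none of these steps. The leading term in the theorem is the probability of one event, namely that the prediction, the clean label and the Bayes label all agree. The remainder is therefore a probability too, and it is at most the Bayes error. The same argument serves both methods, allows instance-dependent noise and non-deterministic labels, and cites no earlier result. We also prove the two companion theorems of Feng et al.\ in corrected form, since each asserts a strict inequality that can fail.
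\end{abstract}

\section{Introduction}

In learning with noisy labels, a transition matrix $T$ describes how clean labels are corrupted. Forward Correction (FC) passes the model's prediction through $T$ before scoring it. When $T$ is invertible, this recovers the clean posterior at the population level~\cite{patrini}.

A model that can fit each training label separately behaves very differently. Feng et al.~\cite{feng} study this contrast through three theorems. The one that establishes the failure in their title, and which we take as their main theorem, is the \emph{collapse theorem}~\cite[Theorem~4.3]{feng}. It determines the accuracy of FC and of No Correction (NC) under memorization, up to a term of the order of the Bayes error. It also shows that the calibration error of either method equals its classification error.

The original proof is elementary, but it computes more than the statement needs. It first obtains each accuracy as a sum over all clean classes, and then discards every term but one. We start from the term that is kept. If $\hat Y$ is the prediction, $Y$ the clean label and $Y^*$ the Bayes label, then
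\[
P(\hat Y=Y)=\underbrace{P(\hat Y=Y=Y^*)}_{\text{the leading term in the theorem}}+\underbrace{P(\hat Y=Y\neq Y^*)}_{\text{at most the Bayes error}}.
\]
The paper has three parts:
\begin{enumerate}
\item A \textbf{short proof} of the collapse theorem (Theorem~\ref{thm:main}), given in full in Appendix~\ref{app:main}.
\item A \textbf{check of its scope}, showing that the conclusions persist for a fresh test label and in the limit of approximate minimization.
\item A \textbf{correction of the companion theorems} on ideal fitting and information loss (Theorems~\ref{thm:ideal} and~\ref{thm:info}), with counterexamples to the clauses that we change.
\end{enumerate}
The first part does not depend on the other two. Our three theorems carry the same numbers as their counterparts in~\cite{feng}.

\section{Related Work}

\paragraph{Forward Correction and Memorization.}
Patrini et al.~\cite{patrini} proved that FC is consistent for a non-singular transition matrix. Toner and Storkey~\cite{toner} pointed out that it can still overfit a finite sample, and worked out the one-hot empirical minimizer in a binary example. Bae et al.~\cite{bae} observed memorization experimentally with the true matrix. More recently, Zhang et al.~\cite{zhang} proposed a regularizer against this failure.

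\paragraph{The Collapse Theorem.}
The closest work, and the only earlier proof of the theorem that we know, is~\cite[Appendices B and C]{feng}. The model, the statement, the formula for the minimizer and the idea of isolating the Bayes class all come from that paper. Our calibration step is also theirs. Our contribution is the shorter route to the minimizer and to the accuracy formulas.

\paragraph{Classical Ingredients.}
Bounding an average by its largest term is folklore. Selecting the largest entry in a column of $T$ is maximum-likelihood decoding. Our treatment of a fresh test label is the usual coupling argument~\cite{lindvall}, and comparing two labels at the same input is familiar from nearest-neighbor theory~\cite{coverhart}. The weak inequality in Theorem~\ref{thm:info} is the data processing inequality, whose proof and equality condition are standard~\cite{coverthomas}.

\section{Problem Setting and Preliminaries}

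We work in the setting of~\cite{feng}. All functions and selections are taken to be measurable.

\subsection{Problem Formulation}

An input $X$ has a clean label $Y$ and a noisy label $Y^n$, both in $\{1,\dots,K\}$ with $K\ge2$. Put
\[
\eta_k(x)=P(Y=k\mid X=x),\qquad T_{kj}(x)=P(Y^n=j\mid Y=k,\,X=x).
\]
The noisy posterior is $\eta^n(x)=T(x)^\top\eta(x)$. \emph{Symmetric noise} of rate $\rho$ has $1-\rho$ on the diagonal of $T$ and $\rho/(K-1)$ elsewhere.

\begin{assumption}[Diagonal Dominance]\label{ass:dd}
$T_{kk}(x)>T_{kj}(x)$ for every $x$ and all $j\ne k$.
\end{assumption}

This is the standing assumption of~\cite{feng}. For the collapse theorem we need only its consequence that $T(x)$ has no zero column, so that the minimum loss below is finite.

\subsection{Learning Objectives}

A prediction is a vector $p$ in the probability simplex $\Delta^{K-1}$, whose vertices are $\mathbf e_1,\dots,\mathbf e_K$. On a sample $(x,j)$, both methods use the loss
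\begin{equation}\label{eq:loss}
\ell_A(p;x,j)=-\log\sum_k p_kA_{kj}(x),
\qquad
A=\begin{cases}I&\text{for NC},\\ T&\text{for FC}.\end{cases}
\end{equation}
As in~\cite{feng}, minimization is over the closed simplex, which includes the limits of softmax outputs.

\subsection{Evaluation Metrics}

A prediction $\hat p$ has predicted class $\hat Y\in\argmax_k\hat p_k$ and confidence $\hat c=\max_k\hat p_k$. Its accuracy and expected calibration error are
\[
\ACC=P(\hat Y=Y),\qquad \ECE=\E\bigl|P(\hat Y=Y\mid\hat c)-\hat c\bigr|.
\]
Probabilities refer to the joint law of $(X,Y,Y^n)$, which is the convention of~\cite[Appendix C]{feng}. Appendix~\ref{app:scope} covers evaluation against a freshly drawn clean label.

\section{Theoretical Analysis of Noise Correction}

We first fix the notation shared by the results. We then state the theorems for the two terminal states of training, followed by the theorem on information loss.

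\subsection{Theoretical Framework}

Let $Y^*(x)$ and $\tilde Y^*(x)$ be the most probable classes under $\eta(x)$ and $\eta^n(x)$, with ties broken by a fixed rule. Define
\[
\delta(x)=1-\eta_{Y^*(x)}(x),\qquad
\mathcal X_{\mathrm{error}}=\{x:\tilde Y^*(x)\ne Y^*(x)\}.
\]
We omit the argument $X$ when it is clear. The Bayes error is $P(Y\ne Y^*)=\E[\delta]$.

\begin{definition}[Decoder and Recovery Probability]\label{def:decoder}
A \emph{decoder} for $A$ is a choice $g_x(j)\in\argmax_kA_{kj}(x)$. Its \emph{recovery probability} is
\[
C^g(x)=\sum_{j:\,g_x(j)=Y^*(x)}T_{Y^*(x),j}(x).
\]
\end{definition}

\noindent\textbf{Interpretation.}
$C^g(x)$ is the chance that the class $Y^*(x)$ is returned after being corrupted and then decoded. For NC the only decoder is the identity, so $C^g=T_{Y^*,Y^*}$. For FC the decoder is the map $k^*$ of~\cite{feng}, and we follow that paper in writing $C^g=C_{Y^*}$.

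\subsection{Macroscopic Analysis: The Two Terminal States}

\subsubsection{The Ideal Fitted Case}

Here the prediction is a function of $X$ that minimizes the population risk $\E[\ell_A(\hat p(X);X,Y^n)]$.

\begin{theorem}[Accuracy and Calibration under Ideal Fitting]\label{thm:ideal}
The predictions $\hat p_\nc=\eta^n$ and $\hat p_\fc=\eta$ minimize their population risks. Up to null sets the first is the only minimizer, and so is the second if every $T(x)$ is invertible. They satisfy the following.
\begin{enumerate}
\item[(a)] \textbf{Accuracy:} $\ACC_\fc=1-\E[\delta]$, and
\[
\ACC_\fc-\ACC_\nc\ \ge\ \E\bigl[\mathbf 1\{X\in\mathcal X_{\mathrm{error}}\}\max(0,1-2\delta)\bigr]\ \ge\ 0 .
\]
\item[(b)] \textbf{Calibration:} $\ECE_\fc=0$. Under symmetric noise of rate $0<\rho<(K-1)/K$,
\[
\ECE_\nc=\frac{\rho K}{K-1}\Bigl(1-\E[\delta]-\frac1K\Bigr),
\]
which is positive unless $\eta(X)$ is almost surely uniform.
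\end{enumerate}
\end{theorem}
Appendix~\ref{app:ideal} contains the proof.

\paragraph{What Has Been Corrected.}
Theorem~4.2 of~\cite{feng} asserts $\ECE_\nc>0$ without restriction, but this can fail even in the presence of noise. Its claims about FC also require the minimizer to be $\eta$, which Assumption~\ref{ass:dd} alone does not force. Appendix~\ref{app:examples} gives an example of each failure.

\subsubsection{The Empirical Overfitted Case}

In the memorization model of~\cite{feng}, each input $x$ carries one noisy label drawn from $\eta^n(x)$, and the predictions at different inputs can be chosen freely. Minimizing the empirical risk then means minimizing each sample's loss. The trained prediction is thus $\hat p(X,Y^n)$, where $\hat p(x,j)$ minimizes~\eqref{eq:loss}.

\begin{theorem}[Collapse under Memorization; Feng et al.]\label{thm:main}
For either method, the predicted class is $\hat Y=g_X(Y^n)$ for a decoder $g$ of the corresponding matrix $A$. With this decoder the following hold.
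\begin{enumerate}
\item[(a)] \textbf{Accuracy:} There are $\varepsilon_\nc,\varepsilon_\fc\in\bigl[0,\E[\delta]\bigr]$ such that
\begin{align*}
\ACC_\nc&=\E\bigl[(1-\delta(X))\,T_{Y^*,Y^*}(X)\bigr]+\varepsilon_\nc,\\
\ACC_\fc&=\E\bigl[(1-\delta(X))\,C_{Y^*}(X)\bigr]+\varepsilon_\fc .
\end{align*}
\item[(b)] \textbf{Calibration:} In any column whose maximum is tied, let the chosen minimizer be a vertex. Then, for both methods, $\hat c=1$ everywhere and $\ECE=1-\ACC$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:main} contains the proof.

\paragraph{Strength of the Statement.}
Part (a) gives the error term $\mathcal O(\E[\delta])$ of~\cite{feng} with constant $1$, which is attained when $T=I$. The convention on ties in (b) is implicit in~\cite{feng}, where the minimizer is taken to be the vertex $\mathbf e_{k^*}$. It imposes nothing when column maxima are unique, and it cannot be dropped (Appendix~\ref{app:examples}). Part (a) holds for every minimizer.

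\paragraph{Comparison with the Earlier Proof.}
The table lists only the steps of~\cite{feng} that its theorem requires. Our $\varepsilon$ equals the expectation of their residual sum. Reading it as a probability bounds it without any need to compute the sum.

\begin{center}
\small
\begin{tabular}{@{}lp{0.42\linewidth}p{0.34\linewidth}@{}}
\toprule
Step & Feng et al.~\cite{feng} & This paper\\
\midrule
Minimizer & Linear program, vertex theorem for polytopes, comparison of the vertices & An average is at most a maximum\\
Leading term & Separate expansions for NC and FC over all classes, using auxiliary quantities $C_1,\dots,C_K$ for FC & One event, for both methods\\
Remainder & Two residual sums, bounded term by term & One inclusion of events\\
Calibration & Constant confidence & The same\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Exact Symmetric Collapse.}
Suppose that every column of $T(x)$ has its unique maximum on the diagonal. Both decoders are then the identity, so FC and NC produce the same predictor. This covers symmetric noise with $\rho<(K-1)/K$, where both have $\ACC=P(Y^n=Y)=1-\rho$. It also covers every $T$ whose diagonal entries exceed $1/2$.

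\subsection{Fundamental Analysis: Information Lost to Noise}

Fix an input $x$. Let $M$ be a random index into a finite family of posteriors $\eta^{(m)}$. Draw $Y$ from $\eta^{(M)}$, and then draw $Y^n$ from row $Y$ of $T(x)$. Write $I_{\mathrm{clean}}=I(M;Y)$ and $I_{\mathrm{noisy}}=I(M;Y^n)$ for the mutual informations.

\begin{theorem}[Information Contraction]\label{thm:info}
We always have $I_{\mathrm{noisy}}\le I_{\mathrm{clean}}$. Equality holds exactly when $P_{M\mid Y}=P_{M\mid Y^n}$ almost surely. In particular, the inequality is strict if $I_{\mathrm{clean}}>0$ and every two rows of $T(x)$ have intersecting supports.
\end{theorem}
Appendix~\ref{app:info} contains the proof.

\paragraph{What Has Been Corrected.}
Theorem~4.4 of~\cite{feng} asserts strictness whenever $T(x)$ is not a permutation matrix. Appendix~\ref{app:examples} shows that this can fail even when $I_{\mathrm{clean}}>0$.

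\section{Conclusion}

A memorizing model decodes its one noisy label and reports the result with full confidence. The leading term of its accuracy is the probability that the clean label is the Bayes label and is decoded correctly. These two observations prove the collapse theorem of Feng et al.\ for both methods at once. Like the original, the result concerns the idealized memorization model, and it does not assert that a particular training algorithm reaches that state.

\appendix

\section{Proof for the Ideal Fitted Case (Theorem~\ref{thm:ideal})}\label{app:ideal}

Here and in Appendix~\ref{app:info} we use Gibbs' inequality~\cite{coverthomas}: for probability vectors $u$ and $v$, the divergence $\KL(u\|v)=\sum_k u_k\log(u_k/v_k)$ is non-negative, and it is zero only when $u=v$. The accuracy argument is a condensed form of~\cite[Appendix A]{feng}.

\begin{proof}
\textbf{1. Minimizers.} Given $X$, the risk of $p$ is the entropy of $\eta^n$ plus $\KL(\eta^n\|A^\top p)$. The divergence vanishes exactly when $A^\top p=\eta^n=T^\top\eta$. This gives the claims about minimizers.

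\smallskip\noindent
\textbf{2. Accuracy.} Given $X$, FC is correct with probability $1-\delta$ and NC with probability $\eta_{\tilde Y^*}$. These agree outside $\mathcal X_{\mathrm{error}}$. Inside it $\eta_{\tilde Y^*}\le\min(1-\delta,\delta)$, so the difference is at least $\max(0,1-2\delta)$. Taking expectations gives (a).

\smallskip\noindent
\textbf{3. Calibration.} Put $D=P(\hat Y=Y\mid X)-\hat c$. Since $\hat c$ is a function of $X$, we have $\ECE=\E\bigl|\E[D\mid\hat c]\bigr|$. For FC, $D=0$. Under symmetric noise, $\eta^n_k=(1-\lambda)\eta_k+\lambda/K$ with $\lambda=\rho K/(K-1)\in(0,1)$. Hence NC predicts a Bayes class and $D=\lambda(1-\delta-1/K)\ge0$, with equality only when $\eta$ is uniform. It follows that $\ECE_\nc=\E[D]$.
\end{proof}

\section{Proofs for the Empirical Overfitted Case}

\subsection{Proof of the Main Theorem (Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}
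Let $A$ be $I$ or $T$.

\smallskip\noindent
\textbf{1. Minimizer.} Minimizing~\eqref{eq:loss} means maximizing the average $\sum_kp_kA_{kj}(x)$. This average is at most $\max_kA_{kj}(x)$, with equality exactly when $p$ is supported on the maximizing indices. So the class $g_x(j)$ predicted by $\hat p(x,j)$ is a maximizing index, and $\hat p(x,j)$ is a vertex whenever that index is unique.

\smallskip\noindent
\textbf{2. Accuracy.} Given $X$, the event $Y=Y^*$ has probability $1-\delta$. On this event $Y^n$ is drawn from row $Y^*$ of $T(X)$, so $\hat Y=g_X(Y^n)$ equals $Y^*$ with probability $C^g$. Thus $\E[(1-\delta)C^g]=P(\hat Y=Y=Y^*)$, and
\[
0\ \le\ \ACC-\E[(1-\delta)C^g]\ =\ P(\hat Y=Y\ne Y^*)\ \le\ P(Y\ne Y^*)\ =\ \E[\delta].
\]
This is (a), because $C^g$ is $T_{Y^*,Y^*}$ for NC and $C_{Y^*}$ for FC.

\smallskip\noindent
\textbf{3. Calibration.} By Step~1 and the convention on ties, every prediction is a vertex. Hence $\hat c=1$ and $\ECE=|P(\hat Y=Y)-1|=1-\ACC$.
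\end{proof}

\subsection{Two Extensions}\label{app:scope}

Neither remark is needed for Theorem~\ref{thm:main}.

\paragraph{A Fresh Test Label.}
Suppose that the prediction is scored against another label $Y'$ with conditional law $\eta(X)$, for example a conditionally independent copy of $Y$. Let $G$ be the event $\hat Y=Y=Y^*$. Then
\[
G\setminus\{Y'\ne Y^*\}\ \subseteq\ \{\hat Y=Y'\}\ \subseteq\ G\cup\{Y\ne Y^*\}\cup\{Y'\ne Y^*\}.
\]
So (a) holds with $-\E[\delta]\le\varepsilon\le2\E[\delta]$, which is still $\mathcal O(\E[\delta])$. The proof of (b) is unchanged.

\paragraph{Approximate Minimizers.}
A softmax with finite logits never reaches a vertex, so we also consider limits. Assume that column maxima are unique. At the sample $(X,Y^n)$, let $m\le1$ be the largest entry in column $Y^n$ of $A(X)$, let $\hat Y$ be its index, and let $\gamma>0$ be its lead over the next largest entry. A prediction $p$ whose loss exceeds the minimum by $s$ satisfies
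\[
\gamma\,(1-p_{\hat Y})\ \le\ m-\sum_kp_kA_{k,Y^n}(X)\ =\ m(1-e^{-s})\ \le\ s .
\]
For $u,\theta>0$, Markov's inequality gives $P(1-p_{\hat Y}>u)\le P(\gamma\le\theta)+\E[s]/(\theta u)$. Along any sequence of predictors with $\E[s]\to0$, we therefore have $p_{\hat Y}\to1$ in probability. The accuracies converge to the value in (a), and $\E[1-\hat c]\to0$. By the triangle inequality, $|\ECE-(1-\ACC)|\le\E[1-\hat c]$, so (b) holds in the limit as well.

\section{Proof of Information Contraction (Theorem~\ref{thm:info})}\label{app:info}

\begin{proof}
Given $(Y,Y^n)$, the index $M$ has law $P_{M\mid Y}$. Hence
\[
I_{\mathrm{clean}}-I_{\mathrm{noisy}}
=\E\log\frac{P(M\mid Y)}{P(M\mid Y^n)}
=\E\,\KL\bigl(P_{M\mid Y}\,\big\|\,P_{M\mid Y^n}\bigr).
\]
Gibbs' inequality gives both the bound and its equality condition.

Now suppose that equality holds and that every two rows have intersecting supports. For classes $k,l$ of positive probability, choose $j$ with $T_{kj},T_{lj}>0$. Then $P_{M\mid Y=k}=P_{M\mid Y^n=j}=P_{M\mid Y=l}$. So $M$ is independent of $Y$, and $I_{\mathrm{clean}}=0$.
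\end{proof}

\section{Counterexamples to the Unqualified Statements}\label{app:examples}

In each example the posteriors and the transition matrix do not depend on $x$. We use the following matrices, all of which satisfy Assumption~\ref{ass:dd}:
\[
T^{(1)}=\begin{pmatrix}0.9&0.1\\0.2&0.8\end{pmatrix},\qquad
T^{(2)}=\begin{pmatrix}0.6&0&0.4\\0&0.6&0.4\\0.3&0.3&0.4\end{pmatrix},\qquad
T^{(3)}=\begin{pmatrix}1&0&0\\0&0.8&0.2\\0&0.2&0.8\end{pmatrix}.
\]

\paragraph{1. Ideal NC Can Be Calibrated.}
Take $T^{(1)}$ and $\eta=(2/3,1/3)$. Then $\eta^n=\eta$, so $\ECE_\nc=0$.

\paragraph{2. Diagonal Dominance Does Not Identify the Posterior.}
Take $T^{(2)}$ and $\eta=\mathbf e_3$. The third row is the average of the first two, so $p=(1/2,1/2,0)$ minimizes the population FC risk. Its accuracy is $0$, while the Bayes accuracy is $1$.

\paragraph{3. Tied Columns Need a Convention.}
Take $T^{(2)}$ and $\eta=\mathbf e_3$ again, now under memorization. The labels $1$ and $2$ have total probability $0.6$ and give wrong FC predictions with confidence $1$. For the label $3$ every $p$ is a minimizer, and we choose $(1/4,1/4,1/2)$. Then $\ACC_\fc=0.4$, but $\ECE_\fc=0.6+0.4\cdot0.5=0.8\ne1-\ACC_\fc$.

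\paragraph{4. Noise Need Not Lose Information.}
Take $T^{(3)}$ and two equally likely hypotheses $\eta^{(1)}=\mathbf e_1$ and $\eta^{(2)}=\mathbf e_2$. Each of $Y$ and $Y^n$ determines $M$, so $I_{\mathrm{noisy}}=I_{\mathrm{clean}}=\log2$.

\end{document}
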